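\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{definition}[equation]{Definition}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\renewcommand{\theenumi}{\alph{enumi}}
\newcommand{\E}{\mathsf E}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dgh}{d_{\mathcal{GH}}}
\newcommand{\daff}{d_{\mathrm{aff}}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Sd}{\operatorname{Sd}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{Stability of barcodes under relaxations of the Gromov-Hausdorff distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
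Vietoris-Rips barcodes are Lipschitz in the Gromov-Hausdorff distance. We ask what remains of this theorem for the semidefinite relaxation of Villar, Bandeira, Blumberg and Ward and for its Lasserre lifts. The original relaxation controls the barcode in degree zero and in no other degree. In degree $k\geq1$ and characteristic zero, every level $r\geq k+2$ controls the barcode exactly up to matchings with possibly negative weights. Consequently the best Lipschitz constant for barcodes with $s$ distinct bars lies between $s$ and $4s+2$ at each of these levels, and no level gives a modulus of continuity. In positive characteristic, any two barcodes in a fixed window occur at arbitrarily small relaxed distance, at every level.
\end{abstract}

\maketitle

\section{Introduction}

The Gromov-Hausdorff distance between point clouds is hard to compute, so one usually works with lower bounds. Two of these are pseudometrics computable in polynomial time. The first comes from topology: it is half the bottleneck distance $d_B$ between Vietoris-Rips barcodes \cite{CCGMO}. The second comes from convex optimization: it is the semidefinite relaxation of Villar, Bandeira, Blumberg and Ward \cite{VBBW}. The latter is the first level of a Lasserre hierarchy $d_1\leq d_2\leq\dots\leq\dgh$; see \cite{MN,RS} for similar hierarchies for the Gromov-Wasserstein distance and for graph isomorphism.

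Does the second bound subsume the first? In other words, must two spaces that are close in the relaxed distance have close barcodes? There is reason to expect so. The stability theorem is proved by a chain homotopy that involves a bounded number of points at a time, followed by linear algebra.

The closest earlier work that we know concerns distance zero. Every level of the hierarchy fails to separate some non-isomorphic graphs \cite{OWWZ}. Clique complexes and persistent homology separate some graphs that Weisfeiler-Leman tests do not, such as the rook's graph and the Shrikhande graph \cite{Bodnar,BR}. We are not aware of a stability theorem for any of these relaxations.

In this paper we find the optimal one. Allow the weights of a matching between two barcodes to be arbitrary real numbers, and call the resulting distance $\daff$. We prove that in degree $k\geq 1$ and characteristic zero,
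\[
\daff(\B_kX,\B_kY)\leq 2d_r(X,Y)\qquad\text{for } r\geq k+2 .
\]
Our main result is the converse. For every $r$, \emph{every} pair of barcodes with endpoints in $[1,2]$ is realized by spaces with $2d_r\leq\daff$, once all multiplicities are multiplied by a common integer. It plays the role for the hierarchy that Lesnick's universality theorem \cite{Lesnick} plays for the interleaving distance. Thus the relaxed distance determines the rational barcode and controls it locally, but no level controls it uniformly. It also follows that $d_r$ is not bi-Lipschitz to a length metric when $r\geq 3$.

The source of the instability is the \emph{weak rank principle}: an identity matrix cannot factor through a space of much smaller dimension. Its proof complexity is studied by Garl\'{\i}k, Gryaznov, Ren and Tzameret \cite{GGRT}, and Kunisky and Yu \cite{KY} prove that it is hard for sums of squares over the reals. Our task is to turn a false solution of $AB=I$ into a false correspondence between actual metric spaces with prescribed barcodes.

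\section{Background}

All metric spaces are finite. Let $X_t$ be the complex of subsets of $X$ of diameter at most $t$. The barcode $\B_kX$ is the multiset of intervals $I=[b_I,d_I)$ in the decomposition of $t\mapsto\tilde H_k(X_t;\F)$. It depends only on the characteristic of $\F$, so we take $\F=\Q$ or $\F_p$. We write $mD$ for the barcode $D$ with all multiplicities multiplied by $m$.

Given $\delta\geq0$, two bars are \emph{$\delta$-close} if corresponding endpoints differ by at most $\delta$. A bar is \emph{long} if its length exceeds $2\delta$, and \emph{short} otherwise. The distance $d_B(D,D')$ is the least $\delta$ for which some partial bijection between $\delta$-close bars covers all long bars. The stability theorem \cite{CCGMO} states that $d_B(\B_kX,\B_kY)\leq2\dgh(X,Y)$.

We will use two standard tools. The first is the harmonic decomposition behind Blekherman's theorem \cite{LPWY,FM}. On $\{0,1\}^M$, let $S$ be the sum of the coordinates and let $\Sym$ denote averaging over permutations. There are polynomials $h$ such that every function of degree at most $e\leq M/2$ can be written as
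\begin{equation}\label{harm}
F=\sum_hF_h(S)\,h,\quad \deg F_h\leq e-\deg h,\qquad\text{and}\qquad \Sym(hh')=\delta_{hh'}\prod_{0\le l<\deg h}(S-l)(M-S-l).
\end{equation}
On a product of cubes we apply this to each factor.

The second tool concerns the barycentric subdivision $\Sd$ and the iterated last vertex map $\lambda\colon\Sd^NK\to K$. Kan \cite{Kan} proved that $\operatorname{Ex}^\infty\mathcal S$ is a Kan complex weakly equivalent to the simplicial set $\mathcal S$. In particular, a null-homotopic simplicial map $\Sd^N\partial\Delta^2\to\mathcal S$ extends over $\Sd^{N'}\Delta^2$ for all large $N'$, after composition with a natural map $\Sd^{N'}\to\Sd^N$ that commutes with $\lambda$.

\section{Relaxations of the Gromov-Hausdorff and bottleneck distances}

A correspondence contains the graphs of maps $f\colon X\to Y$ and $g\colon Y\to X$. Introduce variables $u_{xy}$ and $v_{xy}$ for the statements $f(x)=y$ and $g(y)=x$. Distortion at most $\delta$ is expressed by
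\begin{equation}\label{eqs}
\sum_yu_{xy}=1,\qquad\sum_xv_{xy}=1,\qquad ww'=0\ \text{ if }\ |d_X(x,x')-d_Y(y,y')|>\delta,
\end{equation}
where $w\in\{u_{xy},v_{xy}\}$ and $w'\in\{u_{x'y'},v_{x'y'}\}$.

\begin{definition}
A solution of level $r$ is a linear functional $\E$ on polynomials of degree at most $2r$ such that $\E1=1$, $\E$ vanishes on multiples of the equations \eqref{eqs}, and $\E[wF^2]\geq0$ for all monomials $w$ and polynomials $F$. Let $d_r(X,Y)$ be half the least $\delta$ for which one exists. If $|X|=|Y|$, define $d_r^{\Reg}$ by adding the equations $u_{xy}=v_{xy}$ and $u_{xy}u_{xy'}=u_{xy}u_{x'y}=0$ for $x\neq x'$, $y\neq y'$.
\end{definition}

Clearly $d_r\leq\dgh$ and $d_r\leq d_r^{\Reg}$. The composition argument of \cite{VBBW} shows that $d_r$ is a pseudometric: apply $\E\otimes\E'$ to $u_{xz}=\sum_yu_{xy}u'_{yz}$ and $v_{xz}=\sum_yv_{xy}v'_{yz}$.

For $|X|=|Y|=n$, the distances of \cite{VBBW} satisfy
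\[
d_1\leq\tilde d_{\mathcal{GH},\infty}\leq\tilde d_{\operatorname{Sur},\infty}\leq\tilde d_{\Reg,\infty}\leq d_1^{\Reg}.
\]
Only the first inequality needs comment. A matrix in their set $\mathcal{GH}$ is the Gram matrix of vectors $w_{xy},w_0$ with $|w_0|\leq1$. The sum $w=\sum w_{xy}$ satisfies $|w|^2=n\langle w,w_0\rangle\geq n^2$, which forces $w=nw_0$ and $|w_0|=1$. The $n^2$ inner products of the row sums $\sum_yw_{xy}$ are at least $1$ and add up to $n^2$. So every row sum equals $w_0$, and likewise every column sum. This gives a solution of level one with $u=v$.

We prove stability for the weaker distance $d_r$ and construct examples for the stronger distance $d_r^{\Reg}$. On the side of barcodes we use the following relaxation.

\begin{definition}
An affine $\delta$-matching between $D$ and $D'$ is a real matrix $(\pi_{IJ})_{I\in D,J\in D'}$, supported on $\delta$-close pairs, in which every row or column indexed by a long bar sums to $1$. Bars are listed with multiplicity. Let $\daff(D,D')$ be the least $\delta$ for which one exists.
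\end{definition}

We have $\daff\leq d_B$, and summing over blocks shows that $\daff(mD,mD')=\daff(D,D')$. Consider the bipartite graph of $\delta$-close pairs. An affine matching exists if and only if
\begin{equation}\label{balanced}
\text{every component without a short bar has equally many bars from $D$ and from $D'$.}
\end{equation}
For necessity, sum the entries in the component. For sufficiency, solve from the leaves of a spanning tree, rooted at a short bar if there is one. This produces an integer matrix.

\begin{remark}
G\"ulen and McCleary \cite[Example 5.15]{GM} observe that allowing negative values in their matchings makes the bottleneck distance vanish. Their matchings can pass through arbitrary intervals, while ours use only bars that are present.
\end{remark}

\section{Stability properties of the relaxed distances}

We first treat the program of \cite{VBBW}. We then prove the stability theorem for higher levels, state its converse, and draw the consequences for the bottleneck distance.

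\subsection{The first level}

\begin{proposition}\label{first}
The following hold over every field.
\begin{enumerate}
\item $d_B(\B_0X,\B_0Y)\leq2d_1(X,Y)$.
\item There is $m\geq1$ such that for all $k\geq1$ and all barcodes $D,D'$ with endpoints in $[1,2]$, some spaces with $\B_kX=mD$ and $\B_kY=mD'$ satisfy $d_1^{\Reg}(X,Y)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take a solution with distortion $\delta$ and let $t\geq0$. For a component $E$ of $Y_{t+\delta}$, put $p_{x,E}=\sum_{y\in E}u_{xy}$. If $d_X(x,x')\leq t$ then $\E[p_{x,E}(1-p_{x',E})]=0$, and hence $\E[(p_{x,E}-p_{x',E})^2]=0$. Choose a point $x_C$ in each component $C$ of $X_t$, and a point $y\in E$. By \eqref{eqs} and the Cauchy-Schwarz inequality,
\[
1=\sum_x\E[v_{xy}p_{x,E}]=\sum_C\sum_{x\in C}\E[v_{xy}p_{x_C,E}]\leq\sum_C\E p_{x_C,E}.
\]
Summing over $E$ shows that $Y_{t+\delta}$ has at most as many components as $X_t$. By symmetry, the decreasing lists of death times, padded with zeros, differ termwise by at most $\delta$.

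(b) We use the construction of \cite{CFI} on $K_4$. For $\epsilon\in\F_2^4$, the graph $G_\epsilon$ has vertices $(i,a)$, where $a=(a_{ij})_{j\neq i}\in\F_2^3$ has sum $\epsilon_i$. For $i\ne j$, the vertices $(i,a)$ and $(j,a')$ are adjacent if $a_{ij}=a'_{ij}$. Two colour classes $i,j$ span two $4$-cycles, one for each value $c$ of $a_{ij}$. For $ij\in\{12,13\}$, cone these off with new vertices $(ij,c)$.

For $\epsilon=0$, the clique complex before coning is that of the rook's graph. It consists of eight tetrahedra glued in pairs at sixteen vertices, and has first Betti number $9$. After coning, this number is some $m\geq5$. For $\epsilon=(1,0,0,0)$ we start from the Shrikhande graph, the triangular lattice on $\mathbb Z_4^2$ coloured by cosets of $2\mathbb Z_4^2$. Its clique complex is a torus. The coned cycles are horizontal and vertical lines, so $H_1$ becomes zero.

Take orthonormal vectors $e_0$ and $e_{ij}=e_{ji}$. To the following pairs of vertices of the two graphs assign
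\[
\big((i,a),(i,a+z)\big)\mapsto\tfrac14\Big(e_0+\sum_{j\neq i}(-1)^{z_{ij}}e_{ij}\Big),\qquad
\big((ij,c),(ij,c+\zeta)\big)\mapsto\tfrac12\big(e_0+(-1)^\zeta e_{ij}\big),
\]
and to all other pairs assign $0$. Rows and columns sum to $e_0$. Inner products are nonnegative, and they vanish whenever two pairs violate equality or adjacency.

For each $I\in D$, put the first graph in $X$ and the second in $Y$, with edges of length $b_I$. Add to each a point at distance $d_I$ from its vertices, and assign $e_0$ to this pair of points. Do the opposite for bars of $D'$, and let all remaining distances be $2$. Nonzero distances lie in $[1,2]$, so these are metrics, and the Gram matrix is a solution with distortion zero. This settles $k=1$.

To raise $k$ by one, add to each space two points at distance $2$ from each other and $1$ from everything else, and match the new points deterministically. This suspends the complexes for $1\leq t<2$.
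\end{proof}

\subsection{Higher levels}

\begin{theorem}\label{stable}
In characteristic zero, for $k\geq1$ and $r\geq k+2$,
\[
\daff(\B_kX,\B_kY)\leq2d_r(X,Y).
\]
\end{theorem}

For an actual interleaving, the row sum identity below appears in Bjerkevik's proof of algebraic stability \cite{Bjerkevik}. We check that it has a derivation of low degree.

\begin{proof}
Take a solution $\E$ with distortion $\delta$, and write $\equiv$ for equality modulo \eqref{eqs}. We use real ordered chains $x_0\otimes\dots\otimes x_j$, with repetitions allowed.

The space of $k$-cycles of the full simplex on $X$ carries two flags: the cycles of $X_t$ and the boundaries of $X_t$. Choose a basis $(z_I)$ adapted to both, and let $b_I\leq d_I$ be the times at which $z_I$ enters them. The indices with $b_I<d_I$ form $\B_kX$. Extend the dual basis to functionals $\omega_I$ on all $k$-chains. Choose $z_J$ and $\omega_J$ for $Y$ in the same way.

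Put $f(x)=\sum_yu_{xy}\,y$ and $g(y)=\sum_xv_{xy}\,x$, and extend these to chains by tensor products. On $j$-chains the coefficients of $f$ have degree $j+1$. In that degree, $\partial f\equiv f\partial$, and $f$ carries chains of $X_t$ to chains of $Y_{t+\delta}$ modulo \eqref{eqs}. Apply this to $z_I$ and to a chain of $X_{d_I}$ that it bounds. We find that $\omega_J(fz_I)\equiv0$ in degree $k+2$, unless $b_J\leq b_I+\delta$ and $d_J\leq d_I+\delta$. The same holds for $g$. Since $2k+3\leq2r$, the number
\[
\pi_{IJ}=\E\big[\omega_I(gz_J)\,\omega_J(fz_I)\big]
\]
vanishes unless $I$ and $J$ are $\delta$-close.

For any chain $c$, the difference $c-\sum_J\omega_J(c)z_J$ is a linear function of $\partial c$. Hence $fz_I\equiv\sum_J\omega_J(fz_I)z_J$ and
\[
\sum_J\pi_{IJ}=\E\,\omega_I(gfz_I).
\]
The prism operator
\[
P(x_0\otimes\dots\otimes x_j)=\sum_i(-1)^i\,x_0\otimes\dots\otimes x_i\otimes gf(x_i)\otimes\dots\otimes gf(x_j)
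\]
satisfies $gfz_I-z_I\equiv\partial Pz_I$ in degree $2k+2$, because the coefficients of $gf(x)$ sum to $1$ modulo \eqref{eqs}. In a term of $Pz_I$ that survives \eqref{eqs}, each point moves by at most $\delta$. So $Pz_I$ is congruent to a chain of $X_{b_I+2\delta}$. If $I$ is long, $\omega_I$ kills the boundaries of that complex, and the row sum is $1$. Indices with $b_J=d_J$ are not close to a long bar and may be dropped. Columns are symmetric.
\end{proof}

The proof used only linear constraints. Our main theorem says that positivity and higher levels give no further restriction, up to a common multiple of the multiplicities.

\begin{theorem}\label{converse}
Let $k,r\geq1$ and $\delta>0$, and let $D,D'$ be barcodes with endpoints in $[1,2]$. In characteristic zero, assume $\daff(D,D')\leq\delta$. In positive characteristic, assume nothing. Then there are $m\geq1$ and metric spaces $X,Y$ of equal cardinality with
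\[
\B_kX=mD,\qquad\B_kY=mD',\qquad2d_r^{\Reg}(X,Y)\leq\delta.
\]
In positive characteristic one can take $m=1$.
\end{theorem}

The proof occupies Section~\ref{real}. The window $[1,2]$ makes the triangle inequality automatic, and it can be rescaled.

\subsection{Comparison with the bottleneck distance}

\begin{corollary}
Work in characteristic zero, with $k\geq1$ and $r\geq k+2$.
\begin{enumerate}
\item If $\B_kX$ has at most $s$ distinct bars, then $d_B(\B_kX,\B_kY)\leq(4s+2)\,d_r(X,Y)$.
\item Every $X$ has a $d_r$-neighborhood on which $d_B(\B_kX,\B_kY)\leq2d_r(X,Y)$.
\item For every $s\geq1$ there are spaces of diameter at most $2$, each with $s$ distinct bars, such that $d_r^{\Reg}(X,Y)\leq1/(2s)$ and $d_B(\B_kX,\B_kY)\geq1/2$. Every $d_r$-continuous path of finite spaces between them has $d_r$-length at least $1/4$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\delta=2d_r(X,Y)$, so that \eqref{balanced} holds.

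(a) Two different intervals in one component are joined by a path using each distinct bar of $\B_kX$ at most once. They are therefore $2s\delta$-close. Match the bars arbitrarily within each component that has no short bar. In the other components all bars have length at most $2(2s+1)\delta$.

(b) For small $\delta$, the bars of $\B_kX$ are longer than $4\delta$ and no two distinct ones are $2\delta$-close. Each component is then an isolated short bar or a complete bipartite graph with equal sides.

(c) Let $D'=\{[1,1+i/s):1\leq i\leq s\}$, and let $D$ be $D'$ with $s$ more copies of $[1,2)$. For $\delta=1/s$ the graph of close pairs is connected and contains a short bar, so Theorem~\ref{converse} applies. The barcode $mD$ has $m(s+1)$ bars of length $1$, while $mD'$ has only $ms$ bars. Hence $d_B\geq1/2$. By compactness, any path has a partition in which, of any two consecutive spaces, one lies in the neighborhood (b) of the other. Summing gives the bound on its length.
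\end{proof}

\begin{remark}
We do not determine the least level at which Theorem~\ref{stable} holds; it lies between $2$ and $k+2$. The spaces in Theorem~\ref{converse} are very large, and we make no claim that they can be taken Euclidean.
\end{remark}

\section{Realizing affine matchings}\label{real}

We construct a truncated ring $R$ of local events in which $AB=I$ has a solution of impossible shape. Over $R$ there are idempotents of negative trace, and these turn an affine matching into an interleaving. A back-and-forth construction then turns the interleaving into a pair of metric spaces.

\subsection{Local systems}

Let $\Omega$ be a finite set with a family of functions on it, called \emph{questions}. A real function on $\Omega$ has degree at most $j$ if it is a linear combination of functions of $j$ questions. A \emph{local system of level $\ell$} is a linear functional $\E$ on functions of degree at most $2\ell$, with $\E1=1$ and $\E F^2\geq0$ for $\deg F\leq\ell$.

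A function with values in any set is \emph{$q$-local} if it can be evaluated by adaptively asking at most $q$ questions. The indicator of a $q$-local event has degree at most $q$ and equals its own square. So any functions whose localities add up to at most $\ell$ have a genuine joint distribution under $\E$. The words \emph{null} and \emph{almost surely} (a.s.) refer to these distributions. If $G$ is null, then $\E[1_GF]=0$ for $\deg F\leq\ell$, by Cauchy-Schwarz.

For $q\leq\ell$, let $R_q$ be the abelian group generated by symbols $[G]$ for $q$-local events. The relations are $[G]=0$ for null $G$, and $[G\sqcup G']=[G]+[G']$ whenever all three events are $q$-local. There are natural maps $R_q\to R_{q+1}$. Intersection defines products $R_q\times R_{q'}\to R_{q+q'}$, with unit $[\Omega]$.

A $q$-local function $\xi$ with values in an abelian group $W$ has a class
\[
[\xi]=\sum_w[\xi=w]\otimes w\in R_q\otimes W.
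\]
If three such functions satisfy $\xi+\xi'=\xi''$ a.s., then $[\xi]+[\xi']=[\xi'']$ in $R_{3q}\otimes W$, as one sees by passing to joint level sets.

\subsection{Solving polynomial equations locally}

Let $P_j\in\mathbb Z[a_1,a_2,\dots]$ be finitely many polynomials of degree at most two, in finitely many variables. Let $\mathcal I_e$ be the real span of their multiples of degree at most $e$. Call the system \emph{$L$-positive} if there is a linear functional $\Lambda$ on polynomials of degree at most $4L$ with
\[
\Lambda1=1,\qquad\Lambda(\mathcal I_{4L})=0,\qquad\Lambda(F^2)>0\ \text{ whenever }\deg F\leq L,\ F\notin\mathcal I_L.
\]

\begin{lemma}\label{boolean}
If the system is $5\ell$-positive and $\ell\ge 3$, there are a local system of level $\ell$ and elements $\mathbf a_i\in R_1$ with $P_j(\mathbf a)=0$ in $R_3$ for all $j$.
\end{lemma}

\begin{proof}
Put $L=5\ell$. We first pass to bits, following Grigoriev's treatment of the knapsack problem \cite{Grigoriev}. Write $a_i=\sum_{\tau=1}^{2N}\beta_{i\tau}-N$ with $\beta_{i\tau}\in\{0,1\}$ and $N$ large. Symmetrizing a function $F$ of degree at most $2L$ in each block of bits gives a polynomial in $a$. Set $\E_0F=\Lambda(\Sym F)$. Then $\E_0[P_jF]=0$ for $\deg F\leq2L-2$.

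If $\deg F\leq L$, then by \eqref{harm}, $\Sym(F^2)$ is a sum of terms $w(a)F'(a)^2$, where $\deg F'\leq L$ and
\[
w(a)=\prod_i\prod_{0\le l<j_i}\Big(1-\frac{a_i^2}{(N-l)^2}\Big),\qquad\sum_ij_i\leq L.
\]
The form $F'\mapsto\Lambda(wF'^2)$ descends to the quotient by $\mathcal I_L$, and there it converges to a positive definite form as $N\to\infty$. The number of multi-indices $(j_i)$ does not depend on $N$. So we can fix $N$ with $\E_0F^2\geq0$ for all $F$ of degree at most $L$.

Next we add questions that witness the cancellation in each equation. Expand $P_j$ in the bits, and replace each negative monomial $-\mu$ by $(1-\mu)-1$. This gives an identity of integer polynomials
\begin{equation}\label{expand}
P_j=\sum_{\tau=1}^{M_j}\eta_{j\tau}-s_j,
\end{equation}
where each $\eta_{j\tau}$ takes values in $\{0,1\}$ and depends on at most two bits. Pad with constant terms so that $4\ell\leq s_j\leq M_j-4\ell$.

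Regard the $\eta_{j\tau}$ for a moment as free Boolean variables, and let $\Sigma$ be the product of the slices $\sum_\tau\eta_{j\tau}=s_j$. If $H(\eta)$ has degree at most $4\ell$ and vanishes on $\Sigma$, then all its coefficients in \eqref{harm} vanish at $(s_j)$. So $H=\sum_j(\sum_\tau\eta_{j\tau}-s_j)H_j$ with $\deg H_j<4\ell$. Therefore
\begin{equation}\label{slice}
\E_0[F(\beta)H(\eta(\beta))]=0\qquad\text{for }\deg F\leq2\ell.
\end{equation}

Let $\Omega$ consist of the bits together with a permutation $\theta_j$ of $\{1,\dots,M_j\}$ for each $j$. The questions are the bits and the values $\theta_j(\tau)$ and $\theta_j^{-1}(\rho)$. For $\eta\in\Sigma$, choose the $\theta_j$ independently and uniformly among permutations carrying $\{\tau:\eta_{j\tau}=1\}$ onto $\{1,\dots,s_j\}$. If $\alpha$ is a set of conditions $\theta_j(\tau)=\rho$, let $\kappa_\alpha(\eta)$ be its probability. By symmetry, $\kappa_\alpha$ is a function of the coordinates $\eta_{j\tau}$ mentioned in $\alpha$. Define
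\[
\E[F(\beta)1_\alpha]=\E_0[F\kappa_\alpha]\qquad(\deg F,\ |\alpha|\leq2\ell).
\]
A linear relation among the $1_\alpha$ holds among the $\kappa_\alpha$ on $\Sigma$, so this is well defined by \eqref{slice}.

For $\eta\in\Sigma$, the matrix $(\kappa_{\alpha\cup\alpha'}(\eta))_{|\alpha|,|\alpha'|\leq\ell}$ is positive semidefinite. It is equivariant under permutations of the coordinates within blocks, and hence so is its positive semidefinite square root $T(\eta)$. It follows that $T_{\alpha\alpha'}$ depends only on the at most $2\ell$ coordinates mentioned in $\alpha$ and $\alpha'$. For $\deg F_\alpha\leq\ell$, equation \eqref{slice} now gives
\[
\E\Big(\sum_\alpha F_\alpha1_\alpha\Big)^2=\sum_{\alpha'}\E_0\Big(\sum_\alpha T_{\alpha'\alpha}F_\alpha\Big)^2\geq0,
\]
since the inner sums have degree at most $5\ell$ in the bits. Thus $\E$ is a local system.

By construction, $\eta_{j\tau}=1$ if and only if $\theta_j(\tau)\leq s_j$, a.s. So in $R_3$,
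\[
\sum_\tau[\eta_{j\tau}=1]=\sum_\tau\sum_{\rho\leq s_j}[\theta_j(\tau)=\rho]=\sum_{\rho\leq s_j}\sum_\tau[\theta_j^{-1}(\rho)=\tau]=s_j.
\]
By \eqref{expand}, the elements $\mathbf a_i=\sum_\tau[\beta_{i\tau}=1]-N$ solve the system.
\end{proof}

The next lemma is a strictly positive form of the lower bound of Kunisky and Yu \cite{KY}, with no attempt at a good constant. Like their argument, it rests on leading forms on the cone $AB=0$. We include a proof because we need strict positivity.

\begin{lemma}\label{rank}
Let $A$ and $B$ be matrices of variables of sizes $n\times m_0$ and $m_0\times n$, where $m_0=8L$. For every $n$, the system $AB=I_n$ is $L$-positive.
\end{lemma}

\begin{proof}
Grade $\mathbb R[A,B]$ by the degrees in each row of $A$ and each column of $B$. Let $Q$ denote the entries of $AB$, and let $\mathcal H$ be a multigraded complement of the ideal $(Q)$. We claim two facts in degrees at most $4L$. Every polynomial has a unique expansion $\sum_\gamma Q^\gamma h_\gamma$ with $h_\gamma\in\mathcal H$, and no nonzero element of $\mathcal H$ vanishes on the real cone $\{AB=0\}$.

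Both can be checked one multidegree at a time. A multidegree involves at most $4L$ rows and columns, so we may assume $n\leq m_0/2$. In the complex variety $\{AB=0\}$, the stratum $\operatorname{rank}A=\rho$ has dimension $nm_0+\rho(m_0-\rho)$. This has its unique maximum at $\rho=n$, where the codimension is $n^2$. Hence $Q$ is a regular sequence and the top stratum is dense. That stratum is a vector bundle over the matrices of full rank, its real points are Zariski dense, and the Jacobian of $Q$ has full rank on it. A generically reduced complete intersection is reduced, which gives the second fact. The first holds for any homogeneous regular sequence.

Put $\bar F=\sum_\gamma Q^\gamma|_{Q=I}\,h_\gamma$. On polynomials of degree at most $e\leq4L$, the map $F\mapsto\bar F$ is a projection into $\mathcal H$ with kernel $\mathcal I_e$. Fix a probability measure with full support on the unit sphere of the real cone. Let $\Lambda_j(F)$ be the integral of the degree $2j$ part of $\bar F$.

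For homogeneous $h,h'\in\mathcal H$ of degree at most $j$, we have $\Lambda_j(hh')=0$ unless both degrees equal $j$. In that case $\Lambda_j(hh')=\int hh'$, which is a positive definite form. So we can choose $C_0=1$ and then $C_1,\dots,C_L$ successively large, so that $\Lambda=\sum_jC_j\Lambda_j$ is positive definite on $\mathcal H_{\leq L}$. It vanishes on $\mathcal I_{4L}$, as required.
\end{proof}

\subsection{From affine matchings to interleavings}

Let $V_t$ and $W_t$ be the persistence modules of two barcodes. A \emph{$\delta$-interleaving over $R_q$} consists of elements
\[
\phi_t\in R_q\otimes\operatorname{Hom}(V_t,W_{t+\delta}),\qquad\psi_t\in R_q\otimes\operatorname{Hom}(W_t,V_{t+\delta})
\]
that commute with the structure maps, and whose two composites are the structure maps over $R_{2q}$.

\begin{lemma}\label{interleave}
There is an absolute constant $q$ with the following property. Under the hypotheses of Theorem~\ref{converse}, for every $\ell\geq2q$ there are a local system of level $\ell$ and an $m\geq1$ such that $mD$ and $mD'$ are $\delta$-interleaved over $R_q$. In positive characteristic, $m=1$.
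\end{lemma}

\begin{proof}
In characteristic $p$, apply Lemma~\ref{boolean} to the equation $pa=1$, with $\Lambda$ the evaluation at $1/p$. Then $1=0$ in $R_3\otimes\F_p$, and $\phi=\psi=0$ is an interleaving.

In characteristic zero, take an integer affine matching $\pi$. For each short $I\in D$, adjoin empty bars $O$ to $D$ and $O'$ to $D'$, both located at the midpoint of $I$. Choose $\pi_{IO'}$ so that row $I$ sums to $1$. Then choose $\pi_{OO'}$ so that row $O$ and column $O'$ have positive sums. Do the same for short bars of $D'$.

Let $m_0=40\ell$, let $m$ be $m_0$ times the total number of bars, and put $\nu=m\pi$. Let $V=\bigoplus_I\Q^{\nu_I}$ and $W=\bigoplus_J\Q^{\nu_J}$, where $\nu_I$ and $\nu_J$ are the row and column sums of $\nu$. The module of $mD$ at time $t$ is the span of the summands of $V$ born by time $t$, modulo those dead by time $t$. The same holds for $mD'$ and $W$. It therefore suffices to find mutually inverse matrices between $V$ and $W$ whose blocks are supported on $\delta$-close pairs.

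Lemmas~\ref{boolean} and~\ref{rank} give matrices over $R_1$ with $AB=I_n$ and inner dimension $m_0$, for $n$ as large as we like. Submatrices do the same for all smaller $n$. If $\nu_{IJ}\geq0$, set $E_{IJ}=\Q^{\nu_{IJ}}$ and $e_{IJ}=1$. If $\nu_{IJ}<0$, use the submatrices with $n_{IJ}=m_0-\nu_{IJ}$ in place of $n$, and set $E_{IJ}=\Q^{m_0}$ and $e_{IJ}=1-BA$.

For each $I$ we construct matrices $\iota\colon\Q^{\nu_I}\to\bigoplus_JE_{IJ}$ and $\rho$ in the other direction, with $\rho\iota=1$ and $\iota\rho=\bigoplus_Je_{IJ}$. Suppose row $I$ has $j$ negative entries. Its nonnegative entries sum to
\[
(\nu_I-jm_0)+\sum_{\nu_{IJ}<0}n_{IJ},
\]
and $\nu_I\geq jm_0$ by the choice of $m$. For each negative entry, set aside a summand $\Q^{m_0}$ of the source and a summand $\Q^{n_{IJ}}$ of the nonnegative part of the target. Between $\Q^{m_0}$ and $E_{IJ}\oplus\Q^{n_{IJ}}$ use
\[
\iota=\begin{pmatrix}1-BA\\A\end{pmatrix},\qquad\rho=\begin{pmatrix}1-BA&B\end{pmatrix}.
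\]
Since $AB=1$, we have $\rho\iota=1$ and $\iota\rho=(1-BA)\oplus1$. The remaining summands both have dimension $\nu_I-jm_0$, and we identify them.

Sum over $I$, and construct $\iota',\rho'$ from the columns in the same way. Then $\iota\rho=\iota'\rho'$, so $\phi=\rho'\iota$ and $\psi=\rho\iota'$ are mutually inverse. Their blocks for the pair $(I,J)$ factor through $E_{IJ}$, which is zero unless $I$ and $J$ are close. Every identity used has absolutely bounded degree in $A$ and $B$.
\end{proof}

\subsection{From interleavings to metric spaces}

\begin{proposition}\label{geometric}
For all $\delta>0$, $q$ and $r$ there is an $\ell$ with the following property. If two barcodes with endpoints in $[1,2]$ are $\delta$-interleaved over $R_q$ in a local system of level $\ell$, then they are $\B_1X$ and $\B_1Y$ for some spaces with $2d_r^{\Reg}(X,Y)\leq\delta$.
\end{proposition}

\begin{proof}
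In this proof \emph{local} means $q'$-local, and $R$ means $R_{q'}$, for some $q'$ bounded in terms of $q$ and $\delta$. The value of $q'$ may grow from line to line. There will be $\lceil1/\delta\rceil+1$ rounds, each multiplying it by at most an absolute constant. It never depends on the number of cells or of subdivisions. We take $\ell$ to be $2r$ times its final value.

Order the spaces $V_t$ and $W_t$ by the relations generated by the structure maps and by $V_t\leq W_{t+\delta}$ and $W_t\leq V_{t+\delta}$. The interleaving gives compatible maps along this order after tensoring with $R$. We omit these maps from the notation.

\smallskip
\emph{Step 1: labelled complexes.} A \emph{complex labelled by $V$} is a finite $\Delta$-complex $K$ of dimension at most two with the following data. Each cell has a time $t(\sigma)\geq1$, at least that of its faces. Each edge has a label $c(e)\in V_{t(e)}$, and $\dd c(\sigma)=0$ in $V_{t(\sigma)}$ for each triangle. Let $K_t$ consist of the cells of time at most $t$. The labels define a morphism $H_1(K_t;\F)\to V_t$. We call $K$ \emph{exact} if this is an isomorphism for all $t$.

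If $K$ is exact at all times before $t_0\ge 1$, it can be made exact by adding cells of time at least $t_0$. Go through the finitely many critical times $t$ in increasing order. Add loops labelled by a basis of $V_t$, and connect $K_t$ by edges labelled $0$. The kernel is spanned by closed edge paths with total label zero. Cone these off, labelling the radial edges by partial sums.

\smallskip
\emph{Step 2: local pairings.} Let $K$ and $K'$ be labelled by $V$ and $W$. A \emph{local pairing} gives, for each cell $\sigma$ of either complex, a local function $\sigma^*$. Its value is a cell of the same dimension in the other complex, or the symbol $\bot$. Values of probability zero are replaced by $\bot$. We require that a.s., if $\sigma^*=\tau\neq\bot$, then $\tau^*=\sigma$, corresponding faces are paired, and $|t(\sigma)-t(\tau)|=\delta$.

For a possible pair $(\sigma,\tau)\in K\times K'$, let $U_{\sigma\tau}$ be the later of $V_{t(\sigma)}$ and $W_{t(\tau)}$. It dominates the corresponding space for each pair of faces. A pairing also includes \emph{potentials} $h_{xy}\in R\otimes U_{xy}$ for possible pairs of vertices. For possible pairs of edges $e=(x_0,x_1)$ and $f=(y_0,y_1)$, we require
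\begin{equation}\label{potential}
[e^*=f]\,\big(c(f)-c(e)-h_{x_1y_1}+h_{x_0y_0}\big)=0\quad\text{in }R\otimes U_{ef}.
\end{equation}
The definition is symmetric in $K$ and $K'$, up to the sign of $h$.

All of this structure passes to $\Sd K$ and $\Sd K'$. A small cell takes its time from its carrier $\sigma$, and is paired with the corresponding small cell of $\sigma^*$. Labels and potentials are pulled back by $\lambda$, with degenerate edges labelled $0$. Exactness and locality are unchanged.

The next two steps extend a pairing of exact complexes so that every cell of $K$ is a.s.\ paired.

\smallskip
\emph{Step 3: a local cocycle.} Put
\[
h(x)=\sum_y[x^*=y]\,h_{xy}\in R\otimes W_{t(x)+\delta},\qquad\gamma(e)=c(e)+\dd h(e)\in R\otimes W_{t(e)+\delta}.
\]
Then $\dd\gamma=0$, and \eqref{potential} gives $[e^*=f]\gamma(e)=[e^*=f]c(f)$. The values of $\gamma$ are sums of many local terms. We spread these terms out, constructing a local function $\xi(e)$ with values in $W_{t(e)+\delta}$ on each edge $e$ of some $\Sd^NK$.

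For an edge $e$ of $K$, write $[e^*=\bot]\gamma(e)=\sum_i[G_i]\otimes w_i$ with local events $G_i\subset\{e^*=\bot\}$. Subdivide until there are enough small edges for these terms. If $e^*\neq\bot$, let $\xi$ on the subdivided $e$ be the subdivided label of $e^*$. Otherwise put $\pm1_{G_i}w_i$ on the $i$th small edge, with the sign given by its orientation, and $0$ on the remaining ones. The sum of $[\xi]$ along $e$ is $\gamma(e)$.

Now let $\sigma$ be a triangle of $K$, and put $U=W_{t(\sigma)+\delta}$. The values of $\xi$ on its boundary are $q'$-local, and their classes sum to zero in $R_{q'}\otimes U$. Let $\mathcal S$ be the simplicial set whose $n$-simplices are families $(\xi_{ij})_{0\leq i\leq j\leq n}$ of $2q'$-local $U$-valued functions, with $\xi_{ii}=0$ and $\xi_{ij}+\xi_{jl}=\xi_{il}$ a.s. It has one vertex.

Two $q'$-local functions commute in $\pi_1(\mathcal S)$, since both products equal their sum. Thus $[G]\otimes w\mapsto1_Gw$ takes values in an abelian subgroup. It respects the defining relations, so it is a homomorphism $R_{q'}\otimes U\to\pi_1(\mathcal S)$. It sends the class of a $q'$-local function to that function. Hence the loop defined by $\xi$ on $\partial\sigma$ is null-homotopic.

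By Kan's theorem, $\xi$ extends over $\sigma$ as an a.s.\ cocycle after further subdivision. We use the same number of subdivisions for all cells. On interior edges we take this extension when $\sigma^*=\bot$, and the subdivided labels of $\sigma^*$ otherwise. In the latter case the edges of $\sigma$ are a.s.\ paired with those of $\sigma^*$, so the boundary values agree. We have obtained local functions with $\dd\xi=0$ a.s.\ on each small triangle, and $\xi(e)=c(e^*)$ a.s.\ whenever the small edge $e$ is paired.

The cocycle $[\xi]-\lambda^*\gamma$ has zero sum along each original edge. Integrate it from the original vertices, first along edges and then over triangles. This writes it as $\dd g$, where $g(x)\in R\otimes W_{t(x)+\delta}$ vanishes at the original vertices. On the subdivision of a cell $\sigma$, multiplication by $[\sigma^*=\tau]$ kills the cocycle for each cell $\tau$. So it kills $g(x)$ when $x$ has carrier $\sigma$.

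Replace both complexes by their $N$th subdivisions, and put $\tilde h=\lambda^*h+g$. Then
\begin{equation}\label{newpot}
[\xi]=c+\dd\tilde h,\qquad[x^*=y]\,\big(\tilde h(x)-h_{xy}\big)=0.
\end{equation}

\smallskip
\emph{Step 4: adjoining all possible images.} Proceed by increasing dimension. On the event that a cell $\sigma$ of $K$ is unpaired, redefine $\sigma^*$ to be the formal symbol consisting of $\sigma$, the partners of its faces, and the value $\xi(\sigma)$ if $\sigma$ is an edge. This function is local, since a cell has boundedly many faces.

For each symbol $\tau$ that has positive probability, adjoin a cell to $K'$. It has the listed faces, the listed label, and time $t(\sigma)+\delta$. The face identities, the monotonicity of times and the cocycle condition hold a.s., so they hold for every such symbol. Thus $K'$ remains an ordinary labelled complex, with no dependence on $\Omega$.

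Set $\tau^*=\sigma$ when $\sigma^*=\tau$, and $\tau^*=\bot$ otherwise. For a new pair of vertices set $h_{xy}=\tilde h(x)$. For a new pair of edges we have $U_{ef}=W_{t(e)+\delta}$, and \eqref{potential} follows from \eqref{newpot}. Finally make $K'$ exact by Step~1, leaving the cells added there unpaired.

Every cell of $K$ is now a.s.\ paired, and no earlier pair has been lost. If all cells of $K$ before time $t_0$ were already a.s.\ paired, then all new cells of $K'$ have time at least $t_0+\delta$.

\smallskip
\emph{Step 5: the metric spaces.} Start with nonempty exact complexes and the empty pairing. Apply Steps~3 and~4 alternately in the two directions. After $j$ rounds, all cells of either complex before time $1+(j-1)\delta$ are a.s.\ paired. After $\lceil1/\delta\rceil+1$ rounds this includes all cells before time $2$. Subdivide three more times, so that every $K_t$ and $K'_t$ is a flag simplicial complex.

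Let $X$ consist of the vertices of $K$ and a spare point $\bar y$ for each vertex $y$ of $K'$. The ends of an edge $e$ are at distance $\min(t(e),2)$, and all other distinct points are at distance $2$. Define $Y$ symmetrically. For $t<2$ the complex $X_t$ is $K_t$ together with isolated points, and for $t\geq2$ it is a simplex. So $X$ and $Y$ have the required barcodes.

Define local functions $\Phi\colon X\to Y$ by
\[
\Phi(x)=\begin{cases}x^*&x^*\neq\bot,\\\bar x&x^*=\bot,\end{cases}\qquad
\Phi(\bar y)=\begin{cases}\overline{y^*}&y^*\neq\bot,\\y&y^*=\bot,\end{cases}
\]
and define $\Psi\colon Y\to X$ symmetrically. For all $x\in X$ and $y\in Y$, the events $\Phi(x)=y$ and $\Psi(y)=x$ agree a.s. An edge of time less than $2$ is a.s.\ paired with an edge at most $\delta$ later. Hence a.s.\ neither $\Phi$ nor $\Psi$ increases a given distance by more than $\delta$.

Substitute the indicator of $\{\Phi(x)=y\}$ for $u_{xy}$ and $v_{xy}$. Each equation in the definition of $d_r^{\Reg}$ becomes a linear combination of indicators of null events, so $\E$ kills its multiples. Each monomial $w$ becomes an indicator, so $\E[wF^2]=\E[(wF)^2]\geq0$. This is a solution of level $r$ with distortion $\delta$.
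\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
We may assume that $D$ and $D'$ are not both empty. Take $q$ from Lemma~\ref{interleave}, and then $\ell$ from Proposition~\ref{geometric}. This $\ell$ does not depend on the barcodes, so the proposition applies to the barcodes $mD$ and $mD'$ that the lemma supplies at level $\ell$. This proves the theorem for $k=1$. For larger $k$, suspend $k-1$ times as in the proof of Proposition~\ref{first}.
\end{proof}

\begin{thebibliography}{OWWZ14}

\bibitem[BFW+21]{Bodnar} C.~Bodnar, F.~Frasca, Y.~G. Wang, N.~Otter, G.~Mont\'ufar, P.~Li\`o, and M.~Bronstein. Weisfeiler and Lehman go topological: message passing simplicial networks. arXiv:2103.03212, 2021.

\bibitem[Bje16]{Bjerkevik} H.~B. Bjerkevik. Stability of higher-dimensional interval decomposable persistence modules. arXiv:1609.02086, 2016.

\bibitem[BR23]{BR} R.~Ballester and B.~Rieck. On the expressivity of persistent homology in graph learning. arXiv:2302.09826, 2023.

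\bibitem[CCG+09]{CCGMO} F.~Chazal, D.~Cohen-Steiner, L.~Guibas, F.~M\'emoli, and S.~Oudot. Gromov-Hausdorff stable signatures for shapes using persistence. \emph{Computer Graphics Forum}, 28(5), 2009.

\bibitem[CFI92]{CFI} J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.

\bibitem[FM19]{FM} Y.~Filmus and E.~Mossel. Harmonicity and invariance on slices of the Boolean cube. \emph{Probab. Theory Related Fields}, 175, 2019.

\bibitem[GGRT26]{GGRT} M.~Garl\'{\i}k, S.~Gryaznov, H.~Ren, and I.~Tzameret. The weak rank principle: lower bounds and applications. arXiv:2608.08760, 2026.

\bibitem[GM22]{GM} A.~B. G\"ulen and A.~McCleary. Galois connections in persistent homology. arXiv:2201.06650, 2022.

\bibitem[Gri01]{Grigoriev} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity}, 10, 2001.

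\bibitem[Kan57]{Kan} D.~M. Kan. On c.s.s.\ complexes. \emph{Amer. J. Math.}, 79, 1957.

\bibitem[KY26]{KY} D.~Kunisky and X.~Yu. The sum-of-squares complexity of linear-algebraic principles. arXiv:2611.05250, 2026.

\bibitem[Les15]{Lesnick} M.~Lesnick. The theory of the interleaving distance on multidimensional persistence modules. \emph{Found. Comput. Math.}, 15, 2015.

\bibitem[LPWY16]{LPWY} T.~Lee, A.~Prakash, R.~de~Wolf, and H.~Yuen. On the sum-of-squares degree of symmetric quadratic functions. In \emph{Proc. 31st Conference on Computational Complexity}, 2016.

\bibitem[MN22]{MN} O.~Mula and A.~Nouy. Moment-SoS methods for optimal transport problems. arXiv:2211.10742, 2022.

\bibitem[OWWZ14]{OWWZ} R.~O'Donnell, J.~Wright, C.~Wu, and Y.~Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In \emph{Proc. SODA}, 2014.

\bibitem[RS23]{RS} D.~E. Roberson and T.~Seppelt. Lasserre hierarchy for graph isomorphism and homomorphism indistinguishability. arXiv:2302.10538, 2023.

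\bibitem[VBBW16]{VBBW} S.~Villar, A.~S. Bandeira, A.~J. Blumberg, and R.~Ward. A polynomial-time relaxation of the Gromov-Hausdorff distance. arXiv:1610.05214, 2016.

\end{thebibliography}
\end{document}
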